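# Sharp Limits on Rewarding Speed in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning trains a model on features that are split among several clients. Under asynchronous training, the vertical federated Shapley value (VerFedSV) is meant to pay for computation as well as for data, and it is known to favor the faster of two clients with identical data. We determine how far this guarantee extends for linear models trained to convergence, in the limit of small steps and frequent valuation. For least squares, multiplying a client's speed by $\lambda\ge1$ multiplies the odds of its share by a factor between $1/\lambda$ and $\lambda$. Identical data attain the upper end, and complementary data approach the lower end. For general convex losses bounded below, a relative change $\delta\le1$ in the speeds moves a share by at most $29\delta^{3/4}$, regardless of the data. The exponent $3/4$ is optimal: for every small $\delta$, we construct a two-client support vector machine with six features in which running $1+\delta$ times faster costs a client $\Omega(\delta^{3/4})$ of the total reward. Consequently, a logarithmic bonus for speed restores the incentive to work under least squares, while no data-independent bonus does so for all support vector machines.

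## 1 Introduction

In vertical federated learning (VFL), several clients hold different features of the same samples and train one model with the help of a server. The clients supply both data and computation. A valuation metric that divides the resulting reward should give them a reason to supply both.

Fan et al. (2024) proposed the vertical federated Shapley value (VerFedSV) for this purpose. It splits the loss decrease between consecutive time stamps by the Shapley value, so it needs no retraining. It also responds to how often each client communicates. Their Proposition 3, titled "More work leads to more rewards", considers two clients with identical data, a strongly convex objective, and one valuation at the end of training. It shows that the more active client is paid more. Their experiments find the same trend for duplicated clients with 500 time stamps.

However, clients usually join VFL because their features differ. This raises two questions. Does working faster still pay when the data are not duplicated? How much of the reward can a change of speed move?

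In this paper, we answer both questions for linear models trained to convergence. We work in the limit of small steps and frequent valuation, which isolates the effect of speed from that of sampling noise (Proposition 1). In this regime, we make the following contributions.

- For least squares, we show that the log-odds of a client's share are 1-Lipschitz in its log-speed (Theorem 1). Duplicated data therefore give the largest possible gain from speed. We also construct data on which the opposite extreme is approached.
- For least squares with linearly independent features and zero initialization, we show that the reward is nondecreasing in speed for all real labels only when it does not depend on speed at all (Theorem 2).
- For convex losses bounded below, we prove that shares are $3/4$-Hölder in the speeds, with an absolute constant (Theorem 3). We give a matching lower bound, of either sign, for support vector machines (SVMs) and for warm-started logistic regression (Theorem 4).
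- We characterize the speed bonuses that repair the incentive for least squares, and we rule out every data-independent bonus for SVMs (Corollary 1).

## 2 Related work

Wang et al. (2020) introduced per-round Shapley values in horizontal federated learning. Fan et al. (2024) carried this idea to VFL and combined it with the asynchronous algorithm of Chen et al. (2020). Their result on duplicated clients is the closest to ours, and we know of no bound on the speed dependence of VerFedSV for general data. Gao et al. (2026) showed that a client can inflate per-round attributions by crafting its updates. Our clients follow the protocol and differ only in speed.

When the rounds are short, a per-round Shapley value becomes a path integral. Wang et al. (2025) used the corresponding first-order expansion to value training points. Lan et al. (2019) used the same path integral as ours to allocate the loss change among the parameters of a neural network, and studied it empirically. In cost sharing, such rules are called path methods (Friedman and Moulin, 1999). Owen (1968) observed that a weighted Shapley value can decrease in a player's own weight, and Proposition 2 shows that VerFedSV inherits this effect. In those settings the path or the weights are prescribed. Here the path is produced by training, and the difficulty lies in controlling how it changes.

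Our proofs draw on three ideas from analysis. The operator in the proof of Theorem 1 is a Cayley transform, whose contractivity is classical (Sz.-Nagy and Foias, 1970). The second step of Lemma 1 is in the spirit of the half-derivative estimates for convex gradient flows of Savaré (1996) and the error analysis of Nochetto et al. (2000). Finally, the construction for Theorem 4 uses the fact that many nearly aligned projections turn a vector while barely shortening it, which goes back to von Neumann (1932).

## 3 Vertical federated learning

There are $M$ clients and $N$ samples $(x_i,y_i)$ with $x_i\in\mathbb R^d$. Client $m$ owns a block of $d_m$ coordinates, and $P_m$ denotes the projection onto this block. Starting from $\theta^0$, the clients minimize
$$F(\theta)=\frac1N\sum_{i=1}^N f(\langle\theta,x_i\rangle;y_i).$$
Throughout, $f(\cdot;y):\mathbb R\to\mathbb R$ is convex and bounded below. The main examples are the squared loss $\frac12(h-y)^2$, the logistic loss $\log(1+e^{-yh})$, and the hinge loss $(1-yh)_+$. We write $\Delta=F(\theta^0)-\inf F$ for the total loss decrease.

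Client $m$ reports the embeddings $h_i^{(m)}=\langle P_m\theta,x_i\rangle$, and the server caches the latest ones. The *speed* $\rho_m>0$ of client $m$ is its communication frequency. Appendix A describes the algorithm.

## 4 Vertical federated Shapley value as a function of speed

Fix $T$ time stamps. For a set $S$ of clients, let $U_t(S)$ be the decrease in loss when the cached embeddings of $S$ advance from stamp $t-1$ to stamp $t$ and all others stay at stamp $t-1$. The VerFedSV of client $m$ is the average over $t$ of its Shapley value in the game $U_t$. We study the following limit of this quantity.

**Definition 1.** Let $D=\sum_m\rho_mP_m$, and let $\theta(t)$ be the solution of
$$\theta'(t)=-Dg(t),\qquad g(t)\in\partial F(\theta(t)),\qquad\theta(0)=\theta^0 .$$
The *reward* of client $m$ is
$$s_m(\rho)=\rho_m\int_0^\infty|P_mg(t)|^2\,dt .$$
When $\Delta>0$, its *share* is $p_m=s_m/\Delta$. For a set $S$, we put $p_S=\sum_{m\in S}p_m$.

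The solution is unique and the shares sum to one (Appendix B). The next proposition connects the definition to the algorithm. Nonsmooth losses are covered as limits of smooth ones by Lemma 2.

**Proposition 1 (Small-step limit).** *Assume that $f(\cdot;y)$ has a Lipschitz derivative and that all $\rho_m\le1$. Run the algorithm of Appendix A with step size $\eta$ for $\lfloor H/\eta\rfloor$ ticks and $T$ equally spaced time stamps. Then*
$$\lim_{H\to\infty}\ \lim_{T\to\infty}\ \lim_{\eta\to0}\ T\cdot\mathrm{VerFedSV}_m=s_m(\rho),$$
*where the innermost limit is in probability.*

Using many time stamps is essential. If $F$ has a unique minimizer, a single valuation at convergence sees only that minimizer and $\theta^0$, so it cannot depend on the speeds.

## 5 Effect of speed under the squared loss

Let $X$ be the $N\times d$ feature matrix divided by $\sqrt N$, and let $X_m$ be the columns of client $m$. We begin with a case that has a closed form.

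**Proposition 2 (Two whitened clients).** *Consider the squared loss with $M=2$, $\theta^0=0$ and $X_m^\top X_m=I$ for both clients. Let $v(S)$ be the largest loss decrease achievable with the features of $S$ alone. Then*
$$s_1=\frac{\rho_1}{\rho_1+\rho_2}\,v(\{1\})+\frac{\rho_2}{\rho_1+\rho_2}\,\big(v(\{1,2\})-v(\{2\})\big).$$

Speed thus moves a client from its marginal value toward its stand-alone value, which hurts when the data are complementary.

For example, take two samples with label $1$ and an angle $\psi\in[0,\pi/2)$. Client 1 holds one feature with values $(\cos\psi+\sin\psi,\ \cos\psi-\sin\psi)$. Client 2 holds the same two values in reverse order. Then $v(\{1\})=v(\{2\})=\frac12\cos^2\psi$ and $v(\{1,2\})=\frac12$, so
$$p_1=\frac{\rho_1\cos^2\psi+\rho_2\sin^2\psi}{\rho_1+\rho_2}.\tag{1}$$
At $\psi=0$ the data are identical and shares are proportional to speeds. As $\psi\to\pi/2$, shares become inversely proportional to speeds. Our first theorem shows that these are the two extremes over all datasets.

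**Theorem 1 (Sharp bounds for least squares).** *Consider the squared loss with any data, any number of clients, and any $\theta^0$ with $\Delta>0$. Let $p$ be the share of a set $S$ of clients, and let $\tilde p$ be its share after the speeds in $S$ are multiplied by $\lambda\ge1$. Then*
$$\frac{p}{p+\lambda(1-p)}\ \le\ \tilde p\ \le\ \frac{\lambda p}{\lambda p+1-p}.$$
*For every $p\in(0,1)$ and $\lambda\ge1$, the upper bound is attained by the family (1), and the lower bound is approached by it.*

Losing from speed is not peculiar to the family (1).

**Theorem 2 (Speed does not pay on average).** *Consider the squared loss with $\theta^0=0$, and assume that $X$ has linearly independent columns.*

1. *For all speeds, the average of $s_m$ over the labelings $y\in\{\pm1\}^N$ equals $d_m/(2N)$. Hence, if a change of speeds raises $s_m$ for one labeling, it lowers $s_m$ for another.*
2. *Fix the other clients' speeds. Then $s_m$ is nondecreasing in $\rho_m$ for every $y\in\mathbb R^N$ if and only if $X_m^\top X_j=0$ for all $j\ne m$. In that case, $s_m$ does not depend on the speeds.*

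## 6 Effect of speed under convex losses

For a general convex loss, the Hessian changes along the training path, and the argument behind Theorem 1 no longer applies. Nevertheless, a bound holds with no assumption on dimension, smoothness or conditioning.

**Theorem 3 (Hölder guarantee).** *Let $F$ be convex and bounded below, with $\Delta>0$. Let $\delta\in(0,1]$, and suppose that $\rho_m\le\tilde\rho_m\le(1+\delta)\rho_m$ for all $m$. Then every set $S$ of clients satisfies*
$$|p_S(\tilde\rho)-p_S(\rho)|\le29\,\delta^{3/4}.$$

Since least squares gives a bound linear in $\delta$, one might expect the exponent to be an artifact of the proof. Our main construction shows that it is optimal.

**Theorem 4 (Matching lower bound).** *There are constants $c_0,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$ and each sign $\iota\in\{\pm1\}$, there is a two-client instance with the hinge loss, six features and $\theta^0=0$ such that*
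$$\iota\,\big(p_1(1+\delta,1)-p_1(1,1)\big)\ge c_0\,\delta^{3/4}.$$
*The same holds with a smooth, strongly convex loss that depends on $\delta$. It also holds for the logistic loss, with seven features and a nonzero $\theta^0$.*

**Idea of the construction.** The change of speed first displaces the model by about $\delta$. A sequence of samples then leaves the margin, and each pair of them projects the displacement onto a slightly rotated line. The displacement can be turned $n\approx\delta^{-1/2}$ times in this way before it fades. Meanwhile, another coordinate oscillates in phase with it, at velocity about $n^{-1/2}$. The two motions reinforce each other in one client's block and cancel in the other's. This transfers a reward of order $n\delta\cdot n^{-1/2}=\delta^{3/4}$.

**Bonuses for speed.** A server could try to repair the incentive by paying $p_m+B(\rho_m)$, where $B:(0,\infty)\to\mathbb R$ does not depend on the data. We say that $B$ *works* on an instance if this payment is nondecreasing in the client's own speed, whatever the other speeds are.

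**Corollary 1 (Price of the incentive).**

1. *A bonus $B$ works on all least-squares instances if and only if $B(\rho)-\frac14\log\rho$ is nondecreasing.*
2. *Suppose that speeds are restricted to $\{2^{j/J}:0\le j\le J\}$. The least value of $B(2)-B(1)$ among bonuses that work on all convex instances is $\Theta(J^{1/4})$ as $J\to\infty$. The same is true for SVM instances.*
3. *With unrestricted speeds, no bonus works on all SVM instances.*

## 7 Conclusion and insights

We have found the worst-case dependence of VerFedSV on speed for linear models, in the small-step and frequent-valuation limit. For least squares, the favorable behavior on duplicated data is one end of a symmetric range. For convex losses, the sharp modulus is $\delta^{3/4}$, and no fixed bonus can offset it.

Two directions remain open. The instances in Theorem 4 depend on $\delta$, so it would be useful to know the best Lipschitz constant in terms of the condition number or the number of samples. It would also be interesting to obtain sharp bounds at a fixed step size, where stale embeddings add a further effect.

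## Appendix A. Details on the asynchronous algorithm

We use the algorithm of Chen et al. (2020) with random activation. The server's cache starts at the embeddings of $\theta^0$. At each tick, client $m$ is active with probability $\rho_m$, independently of everything else. An active client performs three steps.

1. It draws a uniformly random batch $\mathcal B$ of a fixed size and uploads its current embeddings on $\mathcal B$.
2. It receives $f'(h_i;y_i)$ for $i\in\mathcal B$, where $h_i$ is the sum of the cached embeddings of sample $i$.
3. It subtracts $\frac{\eta}{|\mathcal B|}\sum_{i\in\mathcal B}f'(h_i;y_i)P_mx_i$ from its block of $\theta$.

## Appendix B. Proofs of theoretical results

We write $|\cdot|$ for the Euclidean norm. For functions of time, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and inner product of $L^2(0,\infty)$. The following standard facts are used throughout.

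- **Change of variables.** In the variable $D^{-1/2}\theta$, the flow of Definition 1 has unit speeds, and its subgradient is $D^{1/2}g$.
- **Existence.** For convex $F:\mathbb R^d\to\mathbb R$, the inclusion $\theta'\in-\partial F(\theta)$ has a unique locally absolutely continuous solution from each initial point (Brézis, 1973, Chapter III).
- **Chain rule.** If $\varphi$ is locally absolutely continuous and $k(t)\in\partial F(\varphi(t))$, then $(F\circ\varphi)'=\langle k,\varphi'\rangle$ almost everywhere.
- **Balance.** At unit speeds, $\frac12\frac d{dt}|\theta-x|^2\le F(x)-F(\theta)$ for every $x$. Hence $F(\theta(t))\to\inf F$, and the chain rule gives $\sum_ms_m=\Delta$.
- **Scaling.** Multiplying all speeds, or $F$, by a positive constant only changes the unit of time and preserves the shares. When $\theta^0=0$, multiplying one client's features by $\alpha>0$ has the same effect on rewards as multiplying its speed by $\alpha^2$.

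### B.1 Proof of Proposition 1: small-step limit

Fix $H$ and $T$. Since $f'$ grows at most linearly, the discrete Gronwall inequality bounds all iterates $\theta^k$ uniformly in $\eta$. Each step therefore has size $O(\eta)$.

A given cache entry is refreshed at a given tick with probability at least $\min_m\rho_m/N$. By a union bound, with probability tending to one, every entry is refreshed in every window of $\lceil\eta^{-1/2}\rceil$ ticks. On this event, the cache is within $O(\sqrt\eta)$ of the true embeddings, and
$$\theta^{k+1}-\theta^k=-\eta D\nabla F(\theta^k)+\eta Z_k+O(\eta^{3/2}).$$
Here $Z_k$ is the centered update direction computed from the true embeddings, which is a bounded martingale difference. By Doob's inequality, the partial sums of $\eta Z_k$ tend to zero uniformly in probability. Gronwall's inequality then shows that the iterates converge uniformly in probability to the flow on $[0,H]$. The cache converges to the corresponding embeddings.

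VerFedSV is a continuous function of the cache at the time stamps, so it converges to its value along the flow. Put $\theta_t=\theta(tH/T)$. Since $|\theta_t-\theta_{t-1}|=O(1/T)$,
$$U_t(S)=-\sum_{m\in S}\langle\nabla F(\theta_{t-1}),P_m(\theta_t-\theta_{t-1})\rangle+O(T^{-2}).$$
The Shapley value of client $m$ in $U_t$ is thus the $m$-th summand, up to $O(T^{-2})$. Summing over $t$ and letting $T\to\infty$ gives $\rho_m\int_0^H|P_m\nabla F|^2dt$. Finally, let $H\to\infty$. ∎

### B.2 Proof of Proposition 2: two whitened clients

We first set up notation for all the least-squares proofs. Let $V$ be the column space of $X$, and let $r(t)$ be the projection of $y/\sqrt N-X\theta(t)$ onto $V$. Define
$$C=D^{1/2}X^\top:V\to\mathbb R^d,\qquad K_m=X_mX_m^\top,\qquad K=C^\top C=\sum_m\rho_mK_m,$$
with $K_m$ and $K$ acting on $V$. Then $K$ is positive definite, $r'=-Kr$, and $s_m=\|P_mCr\|^2$. It follows that
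$$s_m=\tfrac12\,r(0)^\top E_m\,r(0),\qquad E_m=2\rho_m\int_0^\infty e^{-tK}K_me^{-tK}dt .$$
The matrices $E_m$ are positive semidefinite and sum to $I$. Each is the unique solution of
$$KE_m+E_mK=2\rho_mK_m.\tag{2}$$

For two whitened clients, $K_1$ and $K_2$ are orthogonal projections. Put $Y=\rho_1K_1-\rho_2K_2+\rho_2I$. Then
$$KY+YK=2\rho_1^2K_1-2\rho_2^2K_2+2\rho_2K=2\rho_1(\rho_1+\rho_2)K_1,$$
so $E_1=Y/(\rho_1+\rho_2)$. The claim follows from $v(\{m\})=\frac12r(0)^\top K_mr(0)$ and $v(\{1,2\})=\frac12|r(0)|^2$. ∎

### B.3 Proof of Theorem 1: sharp bounds for least squares

Let $P=\sum_{m\in S}P_m$ and $\gamma=Cr$, so that $\|\gamma\|^2=\Delta$ and $\|P\gamma\|^2=p\Delta$. For $h\in L^2(0,\infty;\mathbb R^d)$, define
$$\mathcal Sh=h+2Cw,\qquad\text{where }\ w'=-C^\top(Cw+h),\quad w(0)=0,\quad w(t)\in V.$$
This linear operator has three properties.

First, for every $H>0$,
$$\int_0^H\big(|\mathcal Sh|^2-|h|^2\big)dt=4\int_0^H\langle Cw,Cw+h\rangle\,dt=-2|w(H)|^2 .$$
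Hence $\mathcal S$ is a contraction and $w$ is bounded.

Second, since $w(0)=0$ and $r(t)\to0$,
$$(\gamma,\mathcal Sh)=\int_0^\infty\big(\langle Cr,Cw+h\rangle+\langle Cr,Cw\rangle\big)dt=-\int_0^\infty\langle r,w\rangle'\,dt=0.\tag{3}$$

Third, $\mathcal S$ describes the response to a change of speeds. Replace $D$ by $e^{xQ}D$, where $Q$ is either $P$ or $I$. Then $\partial_xC=\frac12QC$, and $w=\partial_xr$ solves $w'=-C^\top(Cw+Q\gamma)$ with $w(0)=0$. Therefore $\partial_x\gamma=\frac12\mathcal SQ\gamma$. Both $r$ and $\partial_xr$ decay exponentially, locally uniformly in $x$, so we may differentiate under the integral:
$$\Delta\,\partial_xp=(P\gamma,\mathcal SQ\gamma).\tag{4}$$

The choice $Q=I$ leaves the shares unchanged, so $(P\gamma,\mathcal S\gamma)=0$. Now take $Q=P$. By this identity and (3), we can center both arguments of (4):
$$\Delta\,\partial_xp=\big((P-pI)\gamma,\ \mathcal S(P-pI)\gamma\big).$$
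Since $\mathcal S$ is a contraction and $\|(P-pI)\gamma\|^2=p(1-p)\Delta$, we obtain
$$|\partial_xp|\le p(1-p).\tag{5}$$
Comparison with the equations $\partial_xp=\pm p(1-p)$ on $[0,\log\lambda]$ gives the two bounds.

For sharpness, take $\psi=0$ and $\rho_1/(\rho_1+\rho_2)=p$ in (1), which attains the upper bound. Taking $\rho_2/(\rho_1+\rho_2)=p$ and $\psi\to\pi/2$ gives the lower bound in the limit. ∎

### B.4 Proof of Theorem 2: speed does not pay on average

Because the columns of $X$ are independent, $C:V\to\mathbb R^d$ is invertible. Hence
$$\operatorname{tr}E_m=\rho_m\operatorname{tr}(K^{-1}K_m)=\operatorname{tr}\big(P_mC(C^\top C)^{-1}C^\top\big)=d_m .$$
The average of $r(0)r(0)^\top$ over $y\in\{\pm1\}^N$ is $I/N$ on $V$, which proves part 1.

For part 2, suppose that $s_m$ is nondecreasing in $\rho_m$ for all $y$. Then $E_m$ is nondecreasing in the semidefinite order. Its trace is constant, so $E_m$ equals a constant matrix $E$ with $0\preceq E\preceq I$.

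Write $K=\rho_mK_m+K_-$ and compare coefficients of $\rho_m$ in (2). This gives
$$K_-E+EK_-=0,\qquad K_m(I-E)+(I-E)K_m=0 .$$
If the product of two positive semidefinite matrices has trace zero, then the product is zero. Thus $K_-E=0$ and $K_m=EK_m$, so $K_-K_m=0$. Taking the trace gives $\sum_{j\ne m}\rho_j\|X_j^\top X_m\|_F^2=0$, as required.

Conversely, under this orthogonality, $F$ is the sum of a function of block $m$ and a function of the other blocks. Then $s_m$ is the total decrease of the first function, whatever the speeds. ∎

### B.5 Proof of Theorem 3: Hölder guarantee

We prove a more general statement, which is also needed for the lower bound.

**Lemma 1 (Perturbed flows).** *Let $F:\mathbb R^d\to\mathbb R$ be convex. Let $\theta,\varphi$ be locally absolutely continuous curves with $\theta(0)=\varphi(0)$ and, almost everywhere,*
$$\theta'=-g,\qquad\varphi'=-k+\xi,\qquad g\in\partial F(\theta),\qquad k\in\partial F(\varphi).$$
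*Suppose that $\|g\|,\|k\|\le A$ and $\|\xi\|\le\varepsilon A$, where $0<\varepsilon\le1$. Then every orthogonal projection $P$ satisfies*
$$\big|\,\|Pk\|^2-\|Pg\|^2\big|\le28A^2\varepsilon^{3/4}.$$

*Proof.* Replacing $F(x)$ by $F(Ax)/A^2$ and dividing the curves by $A$, we may assume $A=1$.

**Step 1: positions.** Put $u=\varphi-\theta$ and $\mu=\langle k-g,u\rangle$. Convexity gives $\mu\ge0$, and
$$\tfrac12(|u|^2)'+\mu=\langle\xi,u\rangle .$$
Since $u'\in L^2$ and $u(0)=0$, Hardy's inequality gives $u/t\in L^2$. Also $|u(t)|^2/t\to0$ as $t\to0$. Divide the identity by $t$, integrate by parts, and drop the nonnegative boundary term at the upper end. This yields
$$\tfrac12\|u/t\|^2+\int_0^\infty\frac\mu t\,dt\le\varepsilon\|u/t\| .$$
Consequently,
$$\|u/t\|\le2\varepsilon,\qquad\int_0^\infty\frac\mu t\,dt\le\frac{\varepsilon^2}2.\tag{6}$$

**Step 2: velocities.** For almost every $t$ and all $\sigma>t$, we have
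$$F(\varphi(\sigma))\ge F(\theta(t))+\langle g(t),\varphi(\sigma)-\theta(t)\rangle,$$
$$F(\theta(\sigma))\ge F(\varphi(t))+\langle k(t),\theta(\sigma)-\varphi(t)\rangle .$$
Adding these inequalities and applying the chain rule gives
$$\int_t^\sigma\Big(\langle k(s)-g(t),k(s)-\xi(s)\rangle+\langle g(s)-k(t),g(s)\rangle\Big)ds\le\mu(t).$$

For a function $h$ and $\lambda\ge1$, write $h_\lambda(t)=h(\lambda t)$, so that $\|h_\lambda\|^2=\|h\|^2/\lambda$. Take $\sigma=\Lambda t$, substitute $s=\lambda t$, divide by $t$, and integrate over $t$. By (6), for every $\Lambda\ge1$,
$$\int_1^\Lambda q(\lambda)\,d\lambda\le\frac{\varepsilon^2}2,\qquad\text{where }\ q(\lambda)=(k_\lambda-g,\,k_\lambda-\xi_\lambda)+(g_\lambda-k,\,g_\lambda).$$
The function $q$ is bounded. Polarization and the inequality $(k_\lambda-g,\xi_\lambda)\le\frac12\|k_\lambda-g\|^2+\frac12\varepsilon^2$ give
$$q(\lambda)\ge\tfrac12\|g_\lambda-k\|^2-(1-1/\lambda)-\tfrac12\varepsilon^2 .$$

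For real $n\ge1$, let $\lambda$ have density $n\lambda^{-n-1}$ on $[1,\infty)$. This density decreases from $n$ to $0$, so integration by parts gives $\mathbb E\,q\le n\varepsilon^2/2$. Moreover, $\mathbb E(1-1/\lambda)=1/(n+1)$. Put $\bar g=\mathbb E\,g_\lambda$. By Jensen's inequality,
$$\|\bar g-k\|^2\le(n+1)\varepsilon^2+\frac2{n+1},\qquad\|\bar g-g\|^2\le\frac2{n+1}.\tag{7}$$
The second bound is the same argument applied with $\varphi=\theta$ and $\xi=0$. Choosing $n+1=2/\varepsilon$, we find
$$\|k-g\|\le(\sqrt3+1)\sqrt\varepsilon\le3\sqrt\varepsilon,\qquad\|u'\|\le4\sqrt\varepsilon.\tag{8}$$

**Step 3: rewards.** Since $k-g=\xi-u'$,
$$\|Pk\|^2-\|Pg\|^2=\|P(k-g)\|^2+2(Pg,\xi)-2(Pg,u').$$
The first two terms are at most $11\varepsilon$ in absolute value. For the last term, we use $\bar g$ with $n=\varepsilon^{-1/2}$. From $\bar g(t)=nt^n\int_t^\infty s^{-n-1}g(s)\,ds$, we get $t\bar g'=n(\bar g-g)$.

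The function $\langle P\bar g,u\rangle$ has an integrable derivative, so it has limits at $0$ and $\infty$. It is also integrable against $dt/t$, so both limits are zero. Hence $(P\bar g,u')=-(tP\bar g',u/t)$. By (6), (7) and (8),
$$|(Pg,u')|\le\|g-\bar g\|\big(\|u'\|+n\|u/t\|\big)\le\sqrt{2/n}\,\big(4\sqrt\varepsilon+2n\varepsilon\big)=6\sqrt2\,\varepsilon^{3/4}.$$
The total is at most $11\varepsilon+12\sqrt2\,\varepsilon^{3/4}\le28\varepsilon^{3/4}$. ∎

*Proof of Theorem 3.* Change variables so that all $\rho_m=1$. The second flow is then $\varphi'=-Dk$ with $I\preceq D\preceq(1+\delta)I$. By balance, $\|g\|^2=\Delta$ and $\|k\|^2\le(k,Dk)=\Delta$.

Apply Lemma 1 with $A=\sqrt\Delta$, $\xi=(I-D)k$, $\varepsilon=\delta$ and $P=\sum_{m\in S}P_m$. The two rewards of $S$ are $\|Pg\|^2$ and $(Pk,Dk)$. The latter differs from $\|Pk\|^2$ by at most $\delta\Delta$. The shares therefore differ by at most $28\delta^{3/4}+\delta\le29\delta^{3/4}$. ∎

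### B.6 Proof of Theorem 4: matching lower bound

The following lemma lets us pass from weighted hinges to the stated instances.

**Lemma 2 (Continuity in the loss).** *Let $F_j$ and $F$ be convex and bounded below. Suppose that $F_j\to F$ locally uniformly and $\inf F_j\to\inf F$. Then, for fixed speeds and a fixed initial point, the rewards for $F_j$ converge to those for $F$.*

*Proof.* We may assume unit speeds. By balance, the flows satisfy $\|\theta_j'\|\to\|\theta'\|$. On any bounded time interval they therefore stay in a common ball. The subgradient inequalities give
$$\tfrac12\big(|\theta_j-\theta|^2\big)'\le F_j(\theta)-F_j(\theta_j)+F(\theta_j)-F(\theta),$$
and the right side tends to zero uniformly on that interval. Thus $\theta_j\to\theta$ locally uniformly, and $\theta_j'\to\theta'$ weakly in $L^2$. Convergence of the norms makes the convergence strong, so $\|P_m\theta_j'\|^2\to\|P_m\theta'\|^2$. ∎

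*Proof of Theorem 4.* Let $\delta\le1/48$, and set
$$n=\lfloor(3\delta)^{-1/2}\rfloor\ge4,\qquad\omega=n^{-2},\qquad R=\frac\delta{2+\delta}\le\frac\omega6 .$$
All implied constants below are absolute.

Use orthonormal coordinates $(z_0,z_1,z_2,a,b,c)$ on $\mathbb R^6$, and write $u=(c,b)$. Client 1 owns the two directions
$$(\mathbf e_{z_0}+\mathbf e_c)/\sqrt2\qquad\text{and}\qquad(\mathbf e_a+\mathbf e_b)/\sqrt2 .$$
Client 2 owns their orthogonal complement. Let $P$ be the projection of client 1, so that the speeds $(1+\delta,1)$ correspond to $D=I+\delta P$. The objective has the form
$$F=F_0(z_0)+F_1(z_1,u)+F_2(z_2,a).$$
We build it together with a curve $\varphi$ from the origin and subgradients $k_i$ of $F_i$ along $\varphi$. The curve will nearly solve the flow for $D$.

**Step 1: creating a displacement.** Let $F_0=(1-z_0)_+$ and $t_0=2/(2+\delta)$. Put $k_0=-\mathbf e_{z_0}$ for $t<t_0$, and $k_0=0$ afterwards. For $t<t_0$,
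$$-Dk_0=(1+\delta/2)\,\mathbf e_{z_0}+(\delta/2)\,\mathbf e_c .$$
Accordingly, let $z_0(t)=\min\{(1+\delta/2)t,1\}$, and let $u(t)=(\delta t/2,0)$ for $t\le t_0$. Then $u(t_0)=(R,0)$.

**Step 2: turning the displacement.** For $0\le j\le n^2$, define
$$u_j=R\cos^j(1/n)\,\big(\cos(j/n),\ \sin(j/n)\big),\qquad\nu_j=\big(\sin(j/n),\ -\cos(j/n)\big).$$
For $j\ge1$, we have $u_{j-1}-u_j=\ell_j\nu_j$ with $\ell_j=R\cos^{j-1}(1/n)\sin(1/n)$. Since $\cos^{n^2}(1/n)\ge\frac12$ and $\sin(1/n)\ge\frac1{2n}$,
$$\frac R{4n}\le\ell_j\le\frac Rn,\qquad|\langle\nu_j,u_i\rangle|\le\frac Rn\,|i-j|.\tag{9}$$
For $1\le j\le n^2$, put
$$\zeta_j=4+j\omega,\qquad v_j=1+\omega\big(2(n^2-j)+1\big)\in[1,3],\qquad\kappa_j=\sqrt{v_j/\omega}\le2n,$$
and define
$$F_1(z,u)=(6-z)_++\omega\sum_{j=1}^{n^2}\Big[\big(\zeta_j-z+\kappa_j\langle\nu_j,u\rangle\big)_++\big(\zeta_j-z-\kappa_j\langle\nu_j,u\rangle\big)_+\Big].$$

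The intervals $I_j=[\zeta_j-\kappa_j\ell_j,\ \zeta_j]$ have length at most $2R<\omega$. They are therefore disjoint and lie in $(4,5]$. Let $U:\mathbb R\to\mathbb R^2$ be the continuous function that is locally constant outside these intervals and satisfies
$$U(z)=u_j+\frac{\zeta_j-z}{\kappa_j}\,\nu_j\qquad\text{for }z\in I_j .$$
Across $I_j$, it moves from $u_{j-1}$ to $u_j$. We claim that
$$\kappa_j|\langle\nu_j,U(z)\rangle|\le|\zeta_j-z|\qquad\text{for all }z\text{ and }j.\tag{10}$$

On each $I_i$ and each gap, the left side is convex and the right side is affine. On the two unbounded pieces, the left side is constant and the right side is smallest at the endpoint. It thus suffices to check the endpoints of the $I_i$, using (9).

- At $z=\zeta_i$, the left side is at most $2R|i-j|\le\omega|i-j|$.
- At the left endpoint of $I_j$, equality holds.
- At the left endpoint of $I_i$ with $i\ne j$, the left side is at most $2R|i-1-j|\le4R|i-j|$. The right side is at least $\omega|i-j|-2R\ge4R|i-j|$.

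By (10), along the graph of $U$, both hinges of pair $j$ have nonnegative arguments for $z\le\zeta_j$ and nonpositive arguments for $z\ge\zeta_j$. On $I_j$, the argument of the second hinge is zero. We may therefore choose a subgradient that counts both hinges before $I_j$, only the first on $I_j$, and neither afterwards.

Call this subgradient $k_1$, and write $-k_1=(G,W)$ for its $z_1$ and $u$ components, viewed as functions of $z_1$. We have $G\in[1,3]$ for $z_1<6$, and we take $G=0$ for $z_1\ge6$. On $I_j$, we have $G=v_j$ and $W=-\omega\kappa_j\nu_j$. Outside the intervals, $W=0$.

Let $z_1(t)$ solve $z_1'=G(z_1)$ from $0$, and put $u(t)=U(z_1(t))$ for $t\ge t_0$. For $t\le1$, we have $z_1\le3$ and $\kappa_j|u|\le1$. Hence $k_1$ is also a valid subgradient during Step 1, and $W$ vanishes on $[0,1]$. While $z_1\in I_j$, the choice of $\kappa_j$ gives
$$u'=-\frac{v_j}{\kappa_j}\,\nu_j=-\omega\kappa_j\nu_j=W .$$
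Thus $u'=W$ for all $t>t_0$, and the motion stops by time $6$.

We record two estimates. First, $u$ travels the distance $\ell_j$ at speed $\omega\kappa_j$, so
$$\|W\|^2=\sum_j\omega\kappa_j\ell_j\le2R\le\delta.\tag{11}$$
Second, $b$ changes by $\ell_j\cos(j/n)$ across $I_j$. Since $\big|\sum_{j=1}^{n^2}\cos(2j/n)\big|\le1/\sin(1/n)\le2n$,
$$\int_0^\infty|b'|\,dt\ge\frac R{4n}\sum_{j=1}^{n^2}\cos^2(j/n)\ge\frac R{4n}\Big(\frac{n^2}2-n\Big)\ge\frac{Rn}{16}.\tag{12}$$

**Step 3: oscillating in phase.** The sequence $\cos(j/n)$, $1\le j\le n^2$, changes sign at most $n/\pi+\frac12$ times. Hence there are times $0=\tau_0<\dots<\tau_L=6$ with $L\le n$, and signs $\sigma_l$, such that $\sigma_lb'=|b'|$ on $(\tau_{l-1},\tau_l)$. For $1\le l\le L$, define
$$w_l=\Big(2-\frac ln,\ \frac{\iota\sigma_l}{2\sqrt n}\Big),\qquad\pi_l=w_l-w_{l+1},\qquad\text{with }w_{L+1}=0 .$$
For all $i,l\le L$, we have $\langle\pi_l,w_i\rangle>0$. Indeed, this inner product is at least $\frac1n-\frac1{2n}$ if $l<L$, and at least $1-\frac1{4n}$ if $l=L$.

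Let $\chi(t)=(z_2(t),a(t))$ start at $0$, move with velocity $w_l$ on $(\tau_{l-1},\tau_l)$, and then stop. Define
$$F_2(x)=\sum_{l=1}^L\langle\pi_l,\ \chi(\tau_l)-x\rangle_+ .$$
Along $\chi$, the argument of hinge $l$ is positive before time $\tau_l$ and nonpositive afterwards. Since $\sum_{l\ge i}\pi_l=w_i$, the vector $k_2=-\chi'$ is a subgradient of $F_2$ along $\chi$. Moreover, $\|a'\|^2=\frac3{2n}$, and (12) gives
$$\iota\,(a',b')=\frac1{2\sqrt n}\int_0^\infty|b'|\,dt\ge\frac{R\sqrt n}{32}=\Omega(\delta^{3/4}).\tag{13}$$

This completes the definition of $F$ and $\varphi$. The minimum of $F$ is $0$, attained at $z_0=1$, $z_1=6$, $u=0$ and $(z_2,a)=\chi(6)$. We have $F_1(0)\le16$ and $F_2(0)=\|\chi'\|^2\le25$, so $1\le\Delta\le42$.

**Step 4: comparing the rewards.** At speeds $(1,1)$, the three parts of $F$ evolve independently. We get $z_0=\min\{t,1\}$ and $(z_2,a)=\chi$. Since $F_1$ is even in $u$, uniqueness gives $u\equiv0$. Therefore
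$$s_1(1,1)=\tfrac12+\tfrac12\|a'\|^2 .$$

Now let $k=k_0+k_1+k_2\in\partial F(\varphi)$. By construction,
$$\varphi'=-Dk_0-k_1-k_2=-Dk+\xi,\qquad\xi=\delta P(k_1+k_2).$$
The projection $P$ annihilates $\mathbf e_{z_1}$ and $\mathbf e_{z_2}$. By (11),
$$\|\xi\|\le\delta\big(\|W\|^2+\|a'\|^2\big)^{1/2}=O(\delta^{5/4}).$$
Also $\|k\|=O(1)$, since $k$ is bounded and vanishes after time $6$. We apply Lemma 1 in the variable $D^{-1/2}\theta$, comparing $\varphi$ with the true flow at speeds $(1+\delta,1)$. For small $\delta$, this gives
$$s_1(1+\delta,1)=(1+\delta)\|Pk\|^2+O(\delta^{15/16}).$$
The functions $k_0$ and $W$ have disjoint supports in time, and the $b$ component of $W$ is $b'$. Hence
$$\|Pk\|^2=\tfrac12t_0+\tfrac12\|a'\|^2+(a',b')+\tfrac12\|W\|^2 .$$
Using $t_0=1-O(\delta)$ and (11), we conclude that
$$s_1(1+\delta,1)-s_1(1,1)=(a',b')+O(\delta^{15/16}).$$
By (13) and $\Delta\le42$, the claimed inequality holds for $F$ once $\delta$ is small enough.

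**Step 5: realizing $F$ by a dataset.** Every hinge in $F$ has a positive argument at the origin. We can therefore write
$$F(\theta)=\sum_i\beta_i\,(1-\langle\theta,x_i\rangle)_+,\qquad\beta_i>0,$$
in an orthonormal basis adapted to the two clients.

Replace the $\beta_i$ by nearby positive rationals. The minimum remains $0$, so Lemma 2 shows that both shares change arbitrarily little. After multiplying by a constant and repeating samples, we obtain the average hinge loss of a finite dataset with labels $1$. Any sample may be replaced by $(-x_i,-1)$ without changing the objective. This proves the first statement.

For the smooth version, use the loss
$$f(h;y)=\Gamma^{-1}\log\big(1+e^{\Gamma(1-yh)}\big)+\Gamma^{-1}h^2 .$$
As $\Gamma\to\infty$, the objective converges locally uniformly to the hinge objective. It is nonnegative and tends to $0$ at a minimizer of the hinge objective, so Lemma 2 applies.

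For the logistic loss, keep the labels $1$ and multiply all features by $\Gamma$. Give client 2 a seventh feature equal to $1$, and write its weight as $-\Gamma+q$ with $q(0)=0$. After division by $\Gamma$, the loss of sample $i$ is
$$\Gamma^{-1}\log\big(1+e^{\Gamma(1-\langle\theta,x_i\rangle)-q}\big).$$
This converges to $(1-\langle\theta,x_i\rangle)_+$ locally uniformly in $(\theta,q)$, and the objective has infimum $0$. Lemma 2 applies again. Each of these approximations is absorbed by decreasing $c_0$. ∎

### B.7 Proof of Corollary 1: price of the incentive

For part 1, inequality (5) gives $\partial p_m/\partial\log\rho_m\ge-\frac14$, so the condition is sufficient.

Conversely, fix $\rho>0$ and $\lambda>1$. Rescale the features in (1) so that the speeds $\rho$ and $\lambda\rho$ of client 1 act as the speed ratios $\lambda^{-1/2}$ and $\lambda^{1/2}$. As $\psi\to\pi/2$, the drop in its share tends to $\tanh(\frac14\log\lambda)$. A bonus that works must therefore satisfy
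$$B(\lambda\rho)-B(\rho)\ge\tanh\big(\tfrac14\log\lambda\big).$$
Split $[\rho,\lambda\rho]$ into $J$ steps of equal ratio, apply this bound to each step, and let $J\to\infty$. We obtain $B(\lambda\rho)-B(\rho)\ge\frac14\log\lambda$.

For part 2, put $\delta=2^{1/J}-1=\Theta(1/J)$. By Theorem 3, an increment of $29\delta^{3/4}$ between consecutive speeds is sufficient on every convex instance. By scaling, the SVM of Theorem 4 with $\iota=-1$ can be placed at any pair of consecutive speeds. For large $J$, each increment must thus be at least $c_0\delta^{3/4}$. Summing the $J$ increments gives $\Theta(J^{1/4})$.

For part 3, a bonus that works at all speeds works on each of these finite sets of speeds. Then $B(2)-B(1)=\Omega(J^{1/4})$ for all large $J$, which is impossible. ∎
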